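\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Federated Learning with Partial Model Personalization under Block Smoothness Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) with partial model personalization trains a global part shared by all devices and a personalized part kept on each device. Non-convex guarantees for simultaneous updates and for variance reduction rely on a cross-Lipschitz condition, which limits how one part affects the gradient of the other. We remove this condition and determine what the coupling costs. We assume that the loss is bounded below and block smooth, meaning that each partial gradient is Lipschitz in its own part. If the sample losses are also block smooth and their gradients have bounded variance, an alternating method finds an $\eps$-stationary point with $O(\eps^{-3})$ samples per device. This matches the single-device lower bound for jointly smooth problems. With bounded gradients, the method also allows randomly pruned uplinks without an error floor. For estimators that obey the same Lipschitz bounds but are not gradients of sample losses, zero-respecting methods need $\Omega(\eps^{-4})$ samples. We then separate alternating from simultaneous updates. With exact gradients and unrestricted dimension, alternation needs $\Theta(\eps^{-2})$ gradients. The best method that follows linear combinations of full gradients, with a fixed ratio between the two learning rates, needs $\Theta(\eps^{-2}\sqrt{\log(1/\eps)})$. Simultaneous gradient descent with constant learning rates needs $\Theta(\eps^{-2}\log(1/\eps))$.
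\end{abstract}

\begin{IEEEkeywords}
Block smoothness, federated learning, oracle complexity, partial model personalization, uplink pruning, variance reduction.
\end{IEEEkeywords}

\section{Introduction}
Federated learning (FL) lets edge devices train a model without pooling their data \cite{mcmahan}. When the data are heterogeneous and the uplink is slow, it is useful to share only part of the model. The two parts are then coupled through the loss. An update of the personalized part changes the gradient of the global part, so it can spoil a concurrent global update and make the server's gradient estimates stale.

To control this effect, existing analyses bound the coupling in advance. In \cite{pillutla}, the simultaneous method FedSim and the alternating method FedAlt were analyzed for non-convex losses, assuming that each partial gradient is also Lipschitz in the other part. The normalized cross-Lipschitz constant $\chi$ enters the guarantees. In \cite{hanzely}, optimal methods were developed for strongly convex personalized objectives, where convexity itself bounds $\chi$. In \cite{zhu}, cross-curvature was used to predict the performance of block updates, with FedAlt and FedSim as a test case. However, these results do not give the worst-case cost of coupling for non-convex losses, and a comparison of upper bounds cannot show that alternation is necessary.

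A weaker assumption appears in the wireless FL framework of Liu, Ratnarajah, Sellathurai, and Eldar \cite{liu}. There, each partial gradient is required to be Lipschitz only in its own part. A convergence bound with a residual pruning term was given for alternating updates, and FedAlt was observed to be slightly more accurate than FedSim. Plain alternation needs no cross condition, because the usual descent inequality applies to one block at a time \cite{beck}. Nevertheless, that argument says nothing about a step that moves both parts. It also does not allow a gradient estimate to be reused after the other part has moved.

Such reuse is what makes the fastest methods work. In \cite{spider}, estimating gradient differences reduced the sample complexity from $O(\eps^{-4})$ to $O(\eps^{-3})$, and in \cite{arjevani} this rate was shown to be optimal. In \cite{marina}, gradient differences were compressed to save uplink communication. These upper bounds need Lipschitz continuity in the whole parameter vector. To our knowledge, no rate better than $O(\eps^{-4})$ was known from block smoothness and bounded variance alone.

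Motivated by this gap, we study what the smoothness assumption of \cite{liu} implies on its own. Our contributions are the following.
\begin{itemize}
\item We show that the gradient of a block smooth loss is nearly affine under averaging, with an absolute constant in every dimension. If the loss is bounded below, the effective cross-Lipschitz constant is at most logarithmic (Theorem~\ref{th:coupling}).
\item For block smooth sample losses with bounded gradient variance, we obtain $O(\eps^{-3})$ samples per device, with no dependence on $\chi$ and no logarithmic loss. With bounded gradients, the uplink can be pruned without an error floor (Theorem~\ref{th:alt}). For zero-respecting methods, the $\eps^{-3}$ rate is impossible if the estimators need not be gradients (Theorem~\ref{th:nongrad}).
\item We determine the worst-case cost of simultaneous updates for every $\chi\in[1,\infty]$. Let $\Delta$ be the initial loss gap and $\Lambda=\min\{\chi,\ln(\Delta/\eps^2)\}$. With exact gradients and a fixed ratio of learning rates, the best simultaneous method is slower than alternation by a factor $\Theta(\sqrt\Lambda)$. Gradient descent with constant learning rates is slower by $\Theta(\Lambda)$ (Theorem~\ref{th:sim}).
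\end{itemize}

Several tools come from earlier work. The passage from separate to joint regularity, with a logarithmic loss at integer orders, is classical in analysis \cite{zygmund,krantz}, as are Landau's interpolation argument and the example $xy\log(x^2+y^2)$. Tree-structured gradient estimators were used in private optimization \cite{arora}, and our batch allocation is that of multilevel Monte Carlo \cite{giles}. Our simultaneous method adapts the restarted heavy-ball analyses of \cite{lilin,marumo}, which assume regularity of the Hessian. Our lower bounds build on the chain constructions of \cite{carmon1,carmon2,arjevani}.

Section II describes the model. Section III states the convergence results, Section IV selects the pruning ratios and bandwidth fractions, and Section V concludes. The longer proofs are in the Appendix.

\section{System Model and Problem Formulation}

\subsection{FL with Partial Model Personalization}
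An edge server coordinates $K$ devices. The global part is $u\in\R^N$, and device $k$ holds a personalized part $v_k$. With $V=(v_1,\dots,v_K)$ and $z=(u,V)$, the objective is
\begin{equation}
F(z)=\frac1K\sum_{k=1}^K F_k(u,v_k),\qquad F_k(u,v_k)=\E_\xi f_k(u,v_k;\xi).
\end{equation}
As in \cite{liu}, $\nabla_uF_k$ is $L_u$-Lipschitz in $u$ and $\nabla_vF_k$ is $L_v$-Lipschitz in $v_k$. We use $\sqrt{L_u}\,u$ and $\sqrt{L_v}\,v_k$ as variables, so that $L_u=L_v=1$ from now on. A continuously differentiable function on a product of two Euclidean spaces is called \emph{block smooth} if each partial gradient is $1$-Lipschitz in its own variable.

We use the Euclidean norm $\|z\|^2=\|u\|^2+\frac1K\sum_k\|v_k\|^2$. The corresponding gradient is $\nabla F=(\nabla_uF,(\nabla_vF_k)_k)$, and
\begin{equation}
\|\nabla F\|^2=\|\nabla_uF\|^2+\frac1K\sum_{k=1}^K\|\nabla_vF_k\|^2 .
\end{equation}
If every $F_k$ is block smooth, then $F$ is block smooth in the two blocks $u$ and $V$.

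A problem has \emph{coupling at most} $\chi\in[1,\infty]$ if every $\nabla_uF_k$ is $\chi$-Lipschitz in $v_k$ and every $\nabla_vF_k$ is $\chi$-Lipschitz in $u$. In that case $\nabla F$ is $(1+\chi)$-Lipschitz. Finite $\chi$ is the setting of \cite{pillutla}, while $\chi=\infty$ imposes no condition.

\subsection{Learning Process}
\subsubsection{Broadcasting and Local Computation}
In each round, the server broadcasts the global part. Device $k$ draws $B$ fresh independent samples and computes a vector $y_k=(y_k^u,y_k^v)$. This is either its mini-batch gradient at one point, or the difference of its gradients at two points on the same mini-batch. The points are fixed before the samples are drawn.

\subsubsection{Pruned Uplink and Aggregation}
Device $k$ keeps $y_k^v$. It uploads one scalar and $(1-\rho_k)N$ entries of $y_k^u$, where $\rho_k$ is its pruning ratio and $(1-\rho_k)N$ is a positive integer. The entries are selected by independent uniformly random masks $m_k$, generated from a seed shared with the server. The round produces
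\begin{equation}\label{eq:agg}
\hat y=\Big(\frac1K\sum_{k=1}^K\frac{m_k\odot y_k^u}{1-\rho_k},\ (y_k^v)_k\Big),
\end{equation}
an unbiased estimate of a gradient of $F$ or of a difference of two gradients. Unlike \cite{liu}, we prune only the transmitted vector, and devices compute on the full model. The amount of pruning is measured by
\begin{equation}
\omega=\frac1K\max_k\frac{\rho_k}{1-\rho_k}.
\end{equation}

\subsubsection{Model Updating}
An \emph{alternating} method changes $V$ and $u$ in turn. A \emph{simultaneous} method fixes $\eta_u,\eta_v>0$ and turns each unpruned gradient estimate $\hat g$ into the direction $(\eta_u\hat g^u,\eta_v\hat g^V)$. Every point that it queries or outputs must lie in $z_0$ plus the linear span of the earlier directions. The coefficients are arbitrary. Hence this class includes common learning-rate schedules, line search, momentum, and conjugate gradients.

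\subsection{Computation and Uplink Latency}
We use the OFDMA model of \cite{liu} with static channels. Let $R_k$ be the rate of device $k$ over the whole band, $b_k$ its bandwidth fraction, $T_k^{\rm cmp}$ its computation time, and $\hat q$ the number of bits per entry. Quantization error is neglected. A round meets the latency threshold $T_{\rm th}$ if
\begin{equation}\label{eq:lat}
T_k^{\rm cmp}+\frac{\hat q\,((1-\rho_k)N+1)}{b_kR_k}\le T_{\rm th}\quad\text{for all }k,\qquad \sum_kb_k\le1 .
\end{equation}

\subsection{Problem Formulation}
A point $z$ is $\eps$-stationary if $\|\nabla F(z)\|\le\eps$. We seek the number of rounds and of sample gradients per device needed to reach this accuracy, in the worst case over all dimensions. With $\Delta$ as in Assumption~\ref{as:gap} below, write
\begin{equation}
Q=\Delta/\eps^2,\qquad \Lambda=\min\{\chi,\ln Q\}.
\end{equation}
Throughout, $Q$ exceeds a sufficiently large absolute constant. The constants $c$ and $C$, and those hidden in $O$, $\Omega$, and $\Theta$, are absolute.

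\section{Coupling and Convergence Analysis}
Each result specifies which of the following assumptions it uses.

\begin{assumption}\label{as:smooth}
Every $F_k$ is block smooth.
\end{assumption}
\begin{assumption}\label{as:gap}
The initial point satisfies $F(z_0)-\inf F\le\Delta$.
\end{assumption}
\begin{assumption}\label{as:var}
At every point, $\E\nabla f_k=\nabla F_k$ and $\E\|\nabla f_k-\nabla F_k\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}\label{as:grad}
At every point, $\|\nabla F_k\|\le\phi$.
\end{assumption}
\begin{assumption}\label{as:sample}
There are $L_k(\xi)>0$ with $\E L_k(\xi)^2\le1$ such that $f_k(\cdot\,;\xi)/L_k(\xi)$ is block smooth for every $\xi$.
\end{assumption}

Assumptions~\ref{as:smooth}--\ref{as:grad} correspond to conditions used in \cite{liu}. Assumption~\ref{as:sample} is needed only for the $\eps^{-3}$ rate. None of them is a cross-Lipschitz condition.

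\subsection{Coupling Implied by Block Smoothness}

\begin{theorem}\label{th:coupling}
Let $f$ be block smooth.
\begin{enumerate}
\item[(a)] For every bounded random vector $Z$,
\begin{equation}\label{eq:jensen}
\|\E\nabla f(Z)-\nabla f(\E Z)\|\le3\big(\E\|Z-\E Z\|^2\big)^{1/2}.
\end{equation}
\item[(b)] For all $z,h$ and every integer $j\ge0$,
\begin{equation}\label{eq:dyadic}
\|\nabla f(z+h)-\nabla f(z)\|\le3j\|h\|+2^{-j}\|\nabla f(z+2^jh)-\nabla f(z)\|.
\end{equation}
\item[(c)] If $f$ is bounded below, then $\Gamma(z)=\sqrt{f(z)-\inf f}$ is $1$-Lipschitz, and for $r>0$ and $\|h\|\le r$,
\begin{equation}\label{eq:loglip}
\|\nabla f(z+h)-\nabla f(z)\|\le r\Big(9+3\log_2\Big(1+\frac{\Gamma(z)}r\Big)\Big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Write $Z=(u+a,v+b)$ with $\E a=0$ and $\E b=0$. Put $\alpha^2=\E\|a\|^2$, $\beta^2=\E\|b\|^2$, and
\[
J(x)=\E f(x,v+b)-f(x,v).
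\]
Smoothness in the second block and $\E b=0$ give $|J(x)|\le\beta^2/2$ for all $x$. Smoothness in the first block shows that $\nabla J$ is $2$-Lipschitz. With $g=\nabla J(u)$, it follows that
\[
\beta^2\ge J(u+g/2)-J(u-g/2)\ge\|g\|^2/2 .
\]
Also, $\E\|\nabla_uf(u+a,v+b)-\nabla_uf(u,v+b)\|\le\alpha$. Hence the first block of the vector in \eqref{eq:jensen} has norm at most $\alpha+\sqrt2\beta$. By symmetry, the second has norm at most $\beta+\sqrt2\alpha$. The whole vector has norm at most $(1+\sqrt2)\sqrt{\alpha^2+\beta^2}$.

(b) Apply (a) with $Z$ uniform on $\{z,z+2h\}$ to get the case $j=1$, and iterate.

(c) A unit gradient step in either block lowers $f$ by at least half the squared norm of that partial gradient. Thus $\|\nabla f\|\le2\Gamma$. So $\sqrt{f-\inf f+t}$ is $1$-Lipschitz for all $t>0$, and hence so is $\Gamma$. Take $j=\lceil\log_2(1+\Gamma(z)/r)\rceil$ in (b). The last term there is at most $2^{-j}(4\Gamma(z)+2^{j+1}r)\le6r$.
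\end{proof}

\begin{remark}
The logarithm in \eqref{eq:loglip} cannot be removed; see the comment after Lemma~\ref{le:gadget}. In contrast, \eqref{eq:jensen} has no logarithm. For example, evaluating the gradient at an unbiased randomly pruned copy of $u$ biases it by at most three times the root-mean-square pruning error, however large $\chi$ is.
\end{remark}

\subsection{Alternating Updates with a Pruned Uplink}
Algorithm~\ref{alg:alt} maintains a gradient estimate by adding differences over dyadic intervals of steps. By \eqref{eq:dyadic}, coupling adds a logarithmic factor to the differences over short intervals. These account for only a small part of the total cost, so the logarithm does not appear in the final bound.

\begin{algorithm}[t]
\caption{Alternating updates with dyadic gradient estimates}\label{alg:alt}
\begin{algorithmic}[1]
\STATE Set $\gamma=\eps/9$ and $S=\lceil\Delta/\gamma^2\rceil$. Take $n_*$ and $n_j$ from \eqref{eq:nj}.
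\STATE Let $\hat g_0$ be the average of $n_*$ rounds estimating $\nabla F(z_0)$.
\FOR{$t=0,\dots,2S-1$}
\STATE If $t\ge1$, let $2^j$ be the largest power of two dividing $t$ and put $t'=t-2^j$. Let $\hat g_t$ be $\hat g_{t'}$ plus the average of $n_j$ rounds estimating $\nabla F(z_t)-\nabla F(z_{t'})$.
\STATE Select the block $\mathsf b=V$ if $t$ is even and $\mathsf b=u$ if $t$ is odd.
\STATE Obtain $z_{t+1}$ by moving that block by $-\gamma\hat g_t^{\mathsf b}/\|\hat g_t^{\mathsf b}\|$, with no move if $\hat g_t^{\mathsf b}=0$.
\ENDFOR
\STATE Output $\hat z=z_t$ for a uniformly random odd $t<2S$.
\end{algorithmic}
\end{algorithm}

The server stores the $u$-part of each estimate, and each device stores its own part. The extra uplink scalar lets the server compute and broadcast $\|\hat g_t^V\|$.

\begin{theorem}\label{th:alt}
Under Assumptions~\ref{as:smooth}--\ref{as:grad}, Algorithm~\ref{alg:alt} achieves $\E\|\nabla F(\hat z)\|\le\eps$ in
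\begin{equation}\label{eq:rounds}
O\bigg(Q\Big[1+\frac{\omega\phi}{\eps}+\frac{1+\omega}{B}\Big(\frac\sigma\eps\Big)^{p}\Big]+\frac{\omega\phi^2+(1+\omega)\sigma^2/B}{\eps^2}\bigg)
\end{equation}
rounds, with $p=2$. If Assumption~\ref{as:sample} also holds, then \eqref{eq:rounds} holds with $p=1$. Without pruning, Assumption~\ref{as:grad} is not needed and the terms containing $\phi$ are absent. In particular, under Assumptions~\ref{as:smooth}--\ref{as:var} and~\ref{as:sample}, with $B=1$ and no pruning, each device uses
\begin{equation}\label{eq:samples}
O\Big(\frac{\Delta}{\eps^2}+\frac{\Delta\sigma}{\eps^3}+\frac{\sigma^2}{\eps^2}\Big)
\end{equation}
sample gradients.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:alt}.
\end{proof}

\begin{remark}\label{re:known}
For $K=1$ and a jointly smooth loss, every randomized method needs $\Omega(\Delta/\eps^2)$ gradients \cite{carmon1}. It needs $\Omega(\Delta\sigma^2/\eps^4)$ samples under bounded variance, and $\Omega(\Delta\sigma/\eps^3)$ if the sample gradients are also jointly mean-square Lipschitz \cite{arjevani}. The last bound is realized in \cite{arjevani} by gradients of sample losses with a two-valued $\xi$. For these, mean-square smoothness implies Assumption~\ref{as:sample} up to a factor $\sqrt2$. Thus the term $\Delta\sigma/\eps^3$ in \eqref{eq:samples} is optimal, and dropping the cross condition costs only a constant.
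\end{remark}

Under joint smoothness, the $\eps^{-3}$ rate holds whether or not the estimators are gradients of sample losses \cite{spider,arjevani}. Under block smoothness, this distinction changes the exponent. Following \cite{carmon1}, a method started at zero is \emph{zero-respecting} if its queries and output are supported on coordinates in which some earlier estimate was nonzero. Stochastic gradient descent, the method of \cite{spider}, and Algorithm~\ref{alg:alt} have this property.

\begin{theorem}\label{th:nongrad}
Let $K=1$ and $\sigma>0$. There are a loss satisfying Assumptions~\ref{as:smooth} and~\ref{as:gap}, and an unbiased gradient estimator of variance at most $\sigma^2$, with the following properties. For every sample, the $u$-part of the estimator is $1$-Lipschitz in $u$ and its $v$-part is $1$-Lipschitz in $v$. Every zero-respecting method needs $\Omega(\Delta\sigma^2/\eps^4)$ samples to achieve $\E\|\nabla F(\hat z)\|\le\eps$.
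\end{theorem}
\begin{proof}
See Appendix~\ref{ap:nongrad}.
\end{proof}

\subsection{The Cost of Simultaneous Updates}
With exact gradients and no pruning, Theorem~\ref{th:alt} and Remark~\ref{re:known} show that alternation needs $\Theta(Q)$ gradients. The next theorem gives the corresponding answer for simultaneous methods.

\begin{algorithm}[t]
\caption{Simultaneous updates with restarted momentum}\label{alg:sim}
\begin{algorithmic}[1]
\STATE Set $\theta=10^{-3}$, $\delta=\eps/8$, and $M=\lceil C_0\sqrt\Lambda\rceil$ for a large absolute constant $C_0$.
\STATE Set $D=\delta/M$, $B=1+\lfloor\sigma^2/(\theta\delta^2M)\rfloor$, $S=\lceil\Delta/(\theta\delta^2)\rceil$, and $x^+=z_0$.
\FOR{epoch $e=1,\dots,S$}
\STATE Set $x_0=x^+$ and $p_0=0$.
\STATE For $t=0,1,\dots$, obtain a mini-batch estimate $\hat g_t$ of $\nabla F(x_t)$, and set $p_{t+1}=p_t-M^{-2}\hat g_t$ and $x_{t+1}=x_t+p_{t+1}$. Stop at the first $t=\tau$ with $\|p_{\tau+1}\|>D$ or $\tau=M-1$.
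\STATE Set $\bar x_e=\frac1{\tau+1}\sum_{t=0}^\tau x_t$ and $x^+=x_\tau+p_{\tau+1}/2$.
\ENDFOR
\STATE Output $\bar x_e$ for a uniformly random $e$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:sim}
Fix $K\ge1$ and $\chi\in[1,\infty]$. Consider problems that satisfy Assumptions~\ref{as:smooth} and~\ref{as:gap} and have coupling at most $\chi$, without pruning.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:var}, the simultaneous Algorithm~\ref{alg:sim} outputs an $\eps$-stationary point with probability at least $0.9$, using $O(Q\sqrt\Lambda+Q\sigma^2/\eps^2)$ sample gradients per device.
\item[(b)] For all $\eta_u,\eta_v>0$, there is such a problem, with identical devices and exact gradients, on which every simultaneous method with these learning rates needs $\Omega(Q\sqrt\Lambda)$ gradients per device to reach an $\eps$-stationary point. Each part has dimension $O(Q\sqrt\Lambda)$.
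\item[(c)] Simultaneous gradient descent with exact gradients and the best constant pair $(\eta_u,\eta_v)$ needs $\Theta(Q\Lambda)$ steps in the worst case.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is proved in Appendix~\ref{ap:upper}, and parts (b) and (c) in Appendix~\ref{ap:lower}.
\end{proof}

\begin{remark}
For $\chi=\infty$, the advantage of alternation is unbounded as $\eps\to0$, but it grows slowly. By (a), when $\sigma^2/\eps^2\ge\sqrt\Lambda$, a simultaneous method attains the usual bounded-variance rate $O(\Delta\sigma^2/\eps^4)$. On identical devices with exact gradients, FedSim with local steps coincides with gradient descent, so the lower bounds apply to its total number of local steps. They rely on an exact symmetry between the two parts. They do not cover methods that vary the ratio $\eta_u/\eta_v$ or inject perturbations.
\end{remark}

\section{Pruning Ratio and Bandwidth Fraction Optimization}
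For fixed $B$ and $T_{\rm th}$, the bound \eqref{eq:rounds} depends on the wireless resources only through $\omega$ and increases with it.

\begin{theorem}
Suppose that $T_{\rm th}>T_k^{\rm cmp}$ for all $k$, and put
\[
c_k=\frac{\hat q}{R_k(T_{\rm th}-T_k^{\rm cmp})},\qquad s^*=\min\Big\{N,\Big\lfloor\frac1{\sum_kc_k}\Big\rfloor-1\Big\}.
\]
If $s^*\ge1$, then $b_k=c_k/\sum_lc_l$ and $\rho_k=1-s^*/N$ minimize $\omega$ subject to \eqref{eq:lat}.
\end{theorem}
\begin{proof}
Minimizing $\omega$ is the same as maximizing the integer $s=\min_k(1-\rho_k)N$. The latency constraint reads $b_k\ge c_k((1-\rho_k)N+1)$. Summing over $k$ gives $s\le s^*$, and the stated choice is feasible.
\end{proof}

\begin{remark}
Let $0<\sigma\le\phi$. If $s^*\ge NB\phi^2/(K\sigma^2)$, then $\omega\le\sigma^2/(B\phi^2)$, and \eqref{eq:rounds} has the same order as without pruning. The uplink load per device can therefore fall as $1/K$, whatever the coupling.
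\end{remark}

\section{Conclusions}
We showed that partially personalized FL does not need a cross-Lipschitz assumption. For block smooth sample losses with bounded gradient variance, alternation attains the $\eps^{-3}$ rate of jointly smooth problems, and with bounded gradients it tolerates a pruned uplink. With exact gradients and a fixed ratio of learning rates, simultaneous updates cost a factor $\Theta(\sqrt\Lambda)$ at best, and constant-rate gradient descent costs $\Theta(\Lambda)$. These are worst-case results. We have not shown that the dependence of \eqref{eq:rounds} on the pruning ratios is optimal.

\appendices
\section{Proof of Theorem~\ref{th:alt}}\label{ap:alt}
For $a,r\ge0$, let $h_a(r)=\min\{a^2,a^{1/2}r^{3/2}\}$. This is a nondecreasing concave function of $r^2$.

\begin{lemma}\label{le:holder}
Let $x,x'$ be two values of $(u,v_k)$ at distance $r$. Under Assumptions~\ref{as:smooth} and~\ref{as:grad},
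\[
\|\nabla F_k(x)-\nabla F_k(x')\|^2\le Ch_\phi(r).
\]
Under Assumptions~\ref{as:smooth}, \ref{as:var}, and~\ref{as:sample}, the function $\tilde f=f_k(\cdot\,;\xi)-F_k$ satisfies
\[
\E\|\nabla\tilde f(x)-\nabla\tilde f(x')\|^2\le Ch_\sigma(r).
\]
\end{lemma}
\begin{proof}
For each $\xi$, the function $\tilde f/(1+L_k(\xi))$ is block smooth. Apply \eqref{eq:dyadic} to it, multiply by $1+L_k(\xi)$, and use Minkowski's inequality. The root-mean-square difference is then at most $6jr+2^{1-j}a$ for every $j\ge0$, with $a=\sigma$. The same bound holds for $F_k$ with $a=\phi$. If $r\ge a$, take $j=0$. If $0<r<a$, take $j=\lceil\log_2(a/r)\rceil$, which gives at most $r(8+6\log_2(a/r))\le Ca^{1/4}r^{3/4}$.
\end{proof}

\emph{Variance of one round.} Given the samples, the masking error in \eqref{eq:agg} has mean zero and second moment
\[
\frac1{K^2}\sum_k\frac{\rho_k}{1-\rho_k}\|y_k^u\|^2\le\frac\omega K\sum_k\|y_k\|^2 .
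\]
Bounding the sampling error by Jensen's inequality gives
\[
\E\|\hat y-\E\hat y\|^2\le\frac1K\sum_k\Big[(1+\omega)\E\|y_k-\E y_k\|^2+\omega\|\E y_k\|^2\Big].
\]
For a gradient at one point, this is at most $\nu_*=\omega\phi^2+(1+\omega)\sigma^2/B$. For two points at distance at most $r$, the distances $r_k$ seen by the devices satisfy $\frac1K\sum_kr_k^2\le r^2$. By Lemma~\ref{le:holder} and concavity, the variance of the difference estimate is at most
\[
\nu(r)=C\Big[\omega h_\phi(r)+\frac{1+\omega}{B}\,\bar h(r)\Big].
\]
Here $\bar h=h_\sigma$ in the case $p=1$, and $\bar h\equiv\sigma^2$ in the case $p=2$.

\emph{Choice of parameters.} Put $\nu_j=\nu(2^j\gamma)$ and
\begin{equation}\label{eq:nj}
W=\sum_{j\ge0}\sqrt{2^{-j}\nu_j},\qquad n_j=1+\Big\lfloor\frac{W\sqrt{2^j\nu_j}}{\gamma^2}\Big\rfloor,\qquad n_*=1+\Big\lfloor\frac{\nu_*}{\gamma^2}\Big\rfloor .
\end{equation}
For $a>0$ and $s_j=2^j\gamma/a$, summing two geometric series gives
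\[
\sum_{j\ge0}\sqrt{2^{-j}h_a(2^j\gamma)}=\sqrt{a\gamma}\sum_{j\ge0}\min\{s_j^{-1/2},s_j^{1/4}\}\le C\sqrt{a\gamma}.
\]
Therefore
\[
\frac{W^2}{\gamma^2}\le C\Big[\frac{\omega\phi}\gamma+\frac{1+\omega}B\Big(\frac\sigma\gamma\Big)^p\Big].
\]
At most $2S/2^j$ steps use level $j$. The number of rounds is thus at most $n_*+2S(1+W^2/\gamma^2)$, which is \eqref{eq:rounds}.

\emph{Estimation error.} Let $g_t=\nabla F(z_t)$. Each step moves by at most $\gamma$, so $\|z_t-z_{t'}\|\le2^j\gamma$ at level $j$. Given the past, the new error introduced at step $t$ has mean zero and variance at most $\nu_j/n_j$. The errors of different steps are therefore orthogonal. The total error $\hat g_t-g_t$ is their sum along the deterministic chain $t,t',t'',\dots,0$, which uses each level at most once. Hence
\begin{equation}\label{eq:err}
\E\|\hat g_t-g_t\|^2\le\frac{\nu_*}{n_*}+\sum_j\frac{\nu_j}{n_j}\le2\gamma^2 .
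\end{equation}

\emph{Descent.} Smoothness in the selected block $\mathsf b$ gives
\[
F(z_{t+1})\le F(z_t)-\gamma\|g_t^{\mathsf b}\|+2\gamma\|\hat g_t-g_t\|+\gamma^2/2 .
\]
This also holds if $\hat g_t^{\mathsf b}=0$. Summing and using \eqref{eq:err}, we obtain
\[
\frac1S\sum_{t<2S}\E\|g_t^{\mathsf b}\|\le\frac\Delta{S\gamma}+(4\sqrt2+1)\gamma\le8\gamma .
\]
For odd $t$, the previous step changed only $V$, so $\|g_t\|\le\|g_t^u\|+\|g_{t-1}^V\|+\gamma$. Averaging over odd $t$ gives $\E\|\nabla F(\hat z)\|\le9\gamma=\eps$. \qed

\section{Proof of Theorem~\ref{th:nongrad}}\label{ap:nongrad}
Let $\pi(x)$ be the last index at which $x$ is nonzero, with $\pi(0)=0$. We use the chain function $\Psi:\R^d\to\R$ of \cite{carmon1}; see also \cite[Lemma 2]{arjevani}. It has the following properties:
\begin{itemize}
\item $\Psi(0)-\inf\Psi\le12d$, the gradient is $152$-Lipschitz, and $\|\nabla\Psi\|_\infty\le23$;
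\item $\partial_i\Psi$ depends only on $x_{i-1},x_i,x_{i+1}$, and $\pi(\nabla\Psi(x))\le\pi(x)+1$;
\item $\|\nabla\Psi(x)\|>1$ whenever $x_d=0$.
\end{itemize}
Set $F(x)=608\eps^2\Psi(x/(304\eps))$ and $d=\lfloor Q/7296\rfloor$. Then $\nabla F$ is $1$-Lipschitz, the initial gap is at most $\Delta$, $\|\nabla F\|_\infty\le46\eps$, and $\|\nabla F(x)\|>2\eps$ whenever $x_d=0$.

Let $u$ consist of the odd coordinates and $v$ of the even ones, and write $x=x^u+x^v$ accordingly. Define $q(x)=\partial_{\pi(x)+1}F(x)\,e_{\pi(x)+1}$, with $q(x)=0$ if $\pi(x)=d$. For $\xi\sim\mathrm{Bernoulli}(\mu)$, let
\[
\hat g(x;\xi)=\nabla F(x)+\Big(\frac\xi\mu-1\Big)\big(q(x^v)+\mathbf 1\{x^u\ne0\}\,q(x^u)\big).
\]
The vector $q(x^v)$ lies in the $u$-block and does not depend on $u$. The other noise vector lies in the $v$-block and does not depend on $v$. This proves the Lipschitz claims. The estimator is unbiased and has variance at most $2(46\eps)^2(1/\mu-1)$. We choose $\mu$ to make this bound equal to $\sigma^2$.

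Suppose that $\pi(x)=i<d$. Let $x'=x^v$ if $i$ is even and $x'=x^u$ if $i$ is odd. Then $\pi(x')=i$, and $x'$ agrees with $x$ in all coordinates from $i$ on. Hence coordinate $i+1$ of $\hat g$ equals $(\xi/\mu)\partial_{i+1}F(x)$, and all later coordinates vanish. So a sample can advance the last revealed coordinate only if $\xi=1$, and then by at most one. With at most $d/(2\mu)$ samples, Markov's inequality shows that the output has $\hat z_d=0$ with probability at least $1/2$. Then $\E\|\nabla F(\hat z)\|>\eps$. Finally, $d/(2\mu)=\Omega(Q\sigma^2/\eps^2)$. \qed

\section{Proof of Theorem~\ref{th:sim}(a)}\label{ap:upper}
Algorithm~\ref{alg:sim} is simultaneous with $\eta_u=\eta_v$. It uses at most $SMB=O(Q\sqrt\Lambda+Q\sigma^2/\eps^2)$ sample gradients per device. Define
\[
H=\min\{1+\chi,\ 9+3\log_2(1+88M\sqrt Q)\}\le C(\Lambda+\ln M).
\]
Choose $C_0$ so that $H\le\theta M^2$ and $3/M\le\theta$. Within an epoch, write $g_t=\nabla F(x_t)$ and $\zeta_t=\hat g_t-g_t$. Given the past, $\zeta_t$ has mean zero and second moment at most $\sigma^2/B\le\theta\delta^2M$. Call the epoch \emph{fast} if $\|p_{\tau+1}\|>D$. In every epoch, $\|p_t\|\le D$ and $\|x_t-x_0\|\le\delta$ for $t\le\tau$.

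\emph{Progress in one epoch.} Suppose that $F(x_0)-\inf F\le100\Delta$. Apply \eqref{eq:jensen} to the uniform distribution on the segment $[x_{t-1},x_t]$, and to the uniform distribution on its two endpoints. They have the same mean, and their standard deviations sum to less than $\|p_t\|$. Thus, for $1\le t\le\tau$,
\[
F(x_t)-F(x_{t-1})\le\tfrac12\ip{g_{t-1}+g_t}{p_t}+3D^2 .
\]
Let $r=\max\{D,\|p_{\tau+1}\|\}$. By Theorem~\ref{th:coupling}(c), $\Gamma(x_\tau)\le11\sqrt\Delta$. Hence \eqref{eq:loglip} and the coupling bound show that the gradient stays within $Hr$ of $g_\tau$ on the segment $[x_\tau,x^+]$. This gives
\[
F(x^+)-F(x_\tau)\le\tfrac12\ip{g_\tau}{p_{\tau+1}}+\tfrac12Hr^2 .
\]
Add these inequalities, and use $p_0=0$ and $g_t=M^2(p_t-p_{t+1})-\zeta_t$. The sum telescopes to
\begin{equation}\label{eq:energy}
F(x^+)-F(x_0)\le-\frac{M^2}2\|p_{\tau+1}\|^2+\frac H2r^2+3MD^2-\frac12\sum_{t=0}^\tau\ip{\zeta_t}{p_t+p_{t+1}} .
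\end{equation}
The first two terms sum to at most $-\delta^2/4$ in a fast epoch, and to at most $\theta\delta^2/2$ otherwise. The third term is at most $\theta\delta^2$. For the last term, note that $p_t+p_{t+1}=2p_t-M^{-2}g_t-M^{-2}\zeta_t$, and that the event $\{t\le\tau\}$ is determined before $\zeta_t$ is drawn. Its expectation is therefore at most $\theta\delta^2/2$. Conditionally on the start of the epoch,
\begin{equation}\label{eq:drift}
\E[F(x^+)-F(x_0)]\le-\frac{\delta^2}4\Pr(\text{fast})+2\theta\delta^2 .
\end{equation}

\emph{Few epochs are fast.} Let $X_e$ be the value of $F-\inf F$ after $e-1$ epochs. Let $e^*$ be the first $e\le S$ with $X_e>100\Delta$, or $S+1$ if there is none. Let $Y$ count the fast epochs before $e^*$. Since $\Delta\le\theta\delta^2S\le2\Delta$, summing \eqref{eq:drift} gives
\[
\E X_{e^*}+\frac{\delta^2}4\E Y\le3\theta\delta^2S\le6\Delta .
\]
Hence $\Pr(e^*\le S)\le0.06$ and $\E Y/S\le0.012$. The output epoch is fast with probability at most $0.072$.

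\emph{The other epochs give stationary points.} In an epoch that is not fast, $\tau=M-1$ and
\[
\frac1M\sum_{t<M}g_t=-Mp_M-\bar\zeta,\qquad\text{where }\bar\zeta=\frac1M\sum_{t\le\tau}\zeta_t .
\]
Apply \eqref{eq:jensen} to the uniform distribution on $x_0,\dots,x_{M-1}$. This yields $\|\nabla F(\bar x_e)\|\le4\delta+\|\bar\zeta\|$. In every epoch, martingale orthogonality gives $\E\|\bar\zeta\|^2\le\theta\delta^2$, so $\Pr(\|\bar\zeta\|>4\delta)\le\theta/16$. Since $8\delta=\eps$, the total failure probability is below $0.1$. \qed

\section{Proof of Theorem~\ref{th:sim}(b) and (c)}\label{ap:lower}
We construct a symmetric loss that has large curvature along the diagonal $u=v$, although its curvature within each block is bounded. A simultaneous method cannot leave this diagonal.

\subsection{A Loss with Logarithmic Coupling}
For $\lambda\ge1$, $d>0$, and vectors $a,b$ of equal length, define
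\[
E=\frac{\|a\|^2+\|b\|^2}2,\qquad\psi(E)=\ln\frac{E+d}{E+de^{-\lambda}},\qquad\Phi(a,b)=\psi(E)\ip ab+2E .
\]

\begin{lemma}\label{le:gadget}
We have $\Phi\ge-d$. The two diagonal blocks of its Hessian have norm at most $7$, and the off-diagonal block has norm at most $\lambda+3$. If $a=b$, then $\nabla_a\Phi=\nabla_b\Phi=\vartheta(E)a$, where $\vartheta(E)\ge\psi(E)+1\ge1$.
\end{lemma}
\begin{proof}
Direct calculation gives
\[
0\le\psi\le\lambda,\qquad E\psi\le d,\qquad-1\le E\psi'\le0,\qquad0\le E^2\psi''\le1 .
\]
Also, $|\ip ab|\le\|a\|\|b\|\le E$ and $\|a\|^2\le2E$. The claims follow from these bounds, symmetry, and the formulas
\begin{align*}
\nabla_a\Phi&=\psi b+(\psi'\ip ab+2)a,\\
\nabla^2_{aa}\Phi&=\psi'(ab^\top+ba^\top)+\psi''\ip ab\,aa^\top+(\psi'\ip ab+2)I,\\
\nabla^2_{ab}\Phi&=\psi I+\psi'(aa^\top+bb^\top)+\psi''\ip ab\,ab^\top .
\end{align*}
In particular, $\vartheta=\psi+E\psi'+2$.
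\end{proof}

The gap of $\Phi$ at the origin is at most $d$, and $\nabla_a\Phi(0,b)\to\ln(1+2d/\|b\|^2)\,b$ as $\lambda\to\infty$. This shows that the logarithm in \eqref{eq:loglip} is necessary.

\subsection{The Chain}
Now let $d\ge4$ be an integer and $1\le\lambda\le\ln d$. For $x\in\R^d$, put $x_0=1$ and $\mathcal D(x)=(x_{i-1}-x_i)_{i=1}^d$. Define
\[
w(t)=\min\{|t|,1-t\},\qquad\Upsilon(t)=\int_t^1w(s)\,ds\ge0,
\]
and
\begin{equation}
f(u,v)=\Phi(\mathcal D(u),\mathcal D(v))+\sum_{i=1}^d\big(\Upsilon(u_i)+\Upsilon(v_i)\big).
\end{equation}
The linear part of $\mathcal D$ has norm at most $2$, and $w$ is $1$-Lipschitz. By Lemma~\ref{le:gadget}, $f/29$ is block smooth and has coupling at most $\lambda$. Since $\Upsilon(0)=1/4$,
\[
f(0,0)-\inf f\le\lambda+2+d/2+d\le3d .
\]
At $u=v=x$, let $a=\mathcal D(x)$, $a_{d+1}=0$, $E=\|a\|^2$, and $\vartheta=\vartheta(E)$. Both partial gradients equal the vector $g$ with entries
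\begin{equation}\label{eq:chain}
g_i=\vartheta\,(a_{i+1}-a_i)-w(x_i).
\end{equation}

\begin{lemma}\label{le:large}
If $x_d=0$, then $\|g\|\ge\lambda^{1/4}/170$.
\end{lemma}
\begin{proof}
\emph{Step 1: $\|g\|\ge\vartheta^{1/4}/120$.} Extend $x$, $a$, and $g$ by zeros, so that \eqref{eq:chain} holds for all $i\ge1$. Let $m=\lceil8\sqrt\vartheta\rceil$, so that $m\ge8$ and $64\vartheta\le m^2\le81\vartheta$. Put $P=\sqrt m\|g\|$. Summing \eqref{eq:chain} and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:window}
\Big|\vartheta\,(a_{i+n}-a_i)-\sum_{l=i}^{i+n-1}w(x_l)\Big|\le P\qquad(1\le n\le m).
\end{equation}
Let $j$ be the largest index with $x_{j-1}>3/4$. Then $a_j>0$. For $i\ge j$ we have $x_i\le3/4$, so $w(x_i)$ is the distance from $x_i$ to $\{0,1\}$. Let $A=\max_{i\ge j}a_i$, attained at $i=J$.

We claim that $\vartheta A\le2P$. Otherwise, \eqref{eq:window} gives $a_{J+n}>A/2$ for $1\le n\le m$. The points $x_J,\dots,x_{J+m-1}$ then decrease with gaps larger than $A/2$. At most $2(m/8+1)\le m/2$ of them lie within $mA/32$ of $\{0,1\}$. Hence
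\[
\sum_{l=J}^{J+m-1}w(x_l)\ge m^2A/64\ge\vartheta A>2P .
\]
But $a_{J+m}\le a_J$, so \eqref{eq:window} bounds this sum by $P$. This contradiction proves the claim.

If $mA>1/2$, the claim gives $P\ge\vartheta/(4m)\ge m/324$. If $mA\le1/2$, then $x_j,\dots,x_{j+m-1}$ lie in $[1/4,3/4]$, and \eqref{eq:window} gives $m/4\le\vartheta A+P\le3P$. In both cases, $\|g\|\ge\sqrt m/324\ge\vartheta^{1/4}/120$.

\emph{Step 2: the case $E\le d^{3/4}$.} Here
\[
\psi(E)\ge\min\{\lambda,\tfrac14\ln d\}-\ln2\ge\lambda/4-1 .
\]
Thus $\vartheta\ge\lambda/4$, and Step 1 proves the lemma.

\emph{Step 3: the case $E>d^{3/4}$.} Put $y_i=x_i-1$ for $i\le d$, and $U=\sum_{i\le d}w(x_i)(1-x_i)$. Each summand of $U$ is nonnegative, and it is at least $y_i^2/2$ when $|y_i|\ge2$. Hence $\|y\|^2\le4d+2U$. Summation by parts in \eqref{eq:chain} gives $\ip gy=\vartheta E+U$. With $X=E+U>d^{3/4}$, and since $X/\sqrt{4d+2X}$ increases with $X$,
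\[
\|g\|\ge\frac X{\sqrt{4d+2X}}\ge\frac{d^{1/4}}{\sqrt6}\ge\frac{\lambda^{1/4}}{170}. \qedhere
\]
\end{proof}

\subsection{Proof of Part (b)}
Take
\[
\lambda=\min\{\chi,\tfrac12\ln Q\}\ge\Lambda/2,\qquad\kappa=2\cdot29\cdot170\,\eps\lambda^{-1/4},\qquad d=\Big\lfloor\frac{29\Delta}{3\kappa^2}\Big\rfloor=\Theta(Q\sqrt\Lambda).
\]
For large $Q$, we have $d\ge\max\{4,\sqrt Q\}$ and $1\le\lambda\le\ln d$. Give every device the loss $F_k(u,v)=\kappa^2f(u/\kappa,v/\kappa)/29$, and start at zero. Assumptions~\ref{as:smooth} and~\ref{as:gap} hold, and the coupling is at most $\chi$.

First let $\eta_u=\eta_v$. Suppose that $u=v_1=\dots=v_K$ is supported on the first $t$ coordinates. By \eqref{eq:chain} and $w(0)=0$, all partial gradients are equal and supported on the first $t+1$ coordinates. By induction, every point available after fewer than $d$ gradients lies on the diagonal and has last coordinate zero. By Lemma~\ref{le:large}, each partial gradient there has norm at least $2\eps$.

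For general learning rates, let $\eta=\min\{\eta_u,\eta_v\}$ and use the loss
\begin{equation}\label{eq:rescale}
F_k(\alpha u,\beta v),\qquad\alpha=\sqrt{\eta/\eta_u},\quad\beta=\sqrt{\eta/\eta_v}.
\end{equation}
No Lipschitz constant increases, and in the variables $(\alpha u,\beta v)$ both learning rates equal $\eta$. One of $\alpha,\beta$ equals $1$, so one partial gradient still has norm at least $2\eps$. \qed

\subsection{Proof of Part (c)}
For the upper bound, take $\eta_u=\eta_v=\eta=c/\Lambda$ and
\[
H=\min\{1+\chi,\ 9+3\log_2(1+\sqrt Q/\eta)\}.
\]
For small $c$, we have $\eta H\le1/2$. Suppose that $F(z)-\inf F\le\Delta$ and $\|\nabla F(z)\|>\eps$. Apply \eqref{eq:loglip} and the coupling bound with $r=\eta\|\nabla F(z)\|$. The step lowers $F$ by at least $(\eta-H\eta^2)\|\nabla F(z)\|^2\ge\eta\eps^2/2$. By induction, there are at most $2Q/\eta=O(Q\Lambda)$ such steps.

For the lower bound, keep $\lambda$ from part (b) and let $\eta=\min\{\eta_u,\eta_v\}$. All devices receive the same loss, chosen according to three cases.

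If $\eta\ge2$, use $x^2/2$, where $x$ is a scalar in the block with learning rate $\eta$, and start at $x=2\eps$. The gradient norm never decreases.

If $\eta<14/\lambda$, use the Huber function of that scalar, equal to $x^2/2$ for $|x|\le2\eps$ and to $2\eps|x|-2\eps^2$ otherwise. Starting at $x=\Delta/(2\eps)$, the method needs at least $(Q-4)/(4\eta)=\Omega(Q\Lambda)$ steps.

If $14/\lambda\le\eta<2$, then by \eqref{eq:rescale} we may assume that both learning rates equal $\eta$. Use Lemma~\ref{le:gadget} with scalar arguments and $d=e^\lambda\le\sqrt Q$, so that $\vartheta(1)\ge\lambda$. Put $\kappa=\eta\eps$, $\ell=\eta\vartheta(1)/2\ge7$, and
\[
F_k(u,v)=\kappa^2\Phi(u/\kappa,v/\kappa)/\ell .
\]
This loss is even and block smooth, and has coupling at most $\chi$. Its gap at $(\kappa,\kappa)$ is at most $\eps^2(\lambda+2+e^\lambda)\le3\eps^2\sqrt Q\le\Delta$. Both partial derivatives there equal $2\eps$. Started at this point, gradient descent cycles between $(\kappa,\kappa)$ and $(-\kappa,-\kappa)$ and never reaches an $\eps$-stationary point. \qed

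\begin{thebibliography}{99}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{pillutla} K. Pillutla, K. Malik, A. Mohamed, M. Rabbat, M. Sanjabi, and L. Xiao, ``Federated learning with partial model personalization,'' in \emph{Proc. ICML}, 2022.
\bibitem{hanzely} F. Hanzely, B. Zhao, and M. Kolar, ``Personalized federated learning: A unified framework and universal optimization techniques,'' \emph{Trans. Mach. Learn. Res.}, 2023.
\bibitem{zhu} S. Zhu, J. Zeng, Z. Kou, Y. Tong, and Y. Liu, ``Predicting block-coordinate performance via cross-curvature,'' arXiv:2609.33489, 2026.
\bibitem{liu} X. Liu, T. Ratnarajah, M. Sellathurai, and Y. C. Eldar, ``Adaptive model pruning and personalization for federated learning over wireless networks,'' arXiv:2309.01816, 2023.
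\bibitem{beck} A. Beck and L. Tetruashvili, ``On the convergence of block coordinate descent type methods,'' \emph{SIAM J. Optim.}, vol. 23, 2013.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, vol. 199, 2023.
\bibitem{marina} E. Gorbunov, K. Burlachenko, Z. Li, and P. Richt\'arik, ``MARINA: Faster non-convex distributed learning with compression,'' in \emph{Proc. ICML}, 2021.
\bibitem{zygmund} A. Zygmund, ``Smooth functions,'' \emph{Duke Math. J.}, vol. 12, 1945.
\bibitem{krantz} S. G. Krantz, ``Lipschitz spaces, smoothness of functions, and approximation theory,'' \emph{Expo. Math.}, vol. 1, 1983.
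\bibitem{arora} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart, and E. Ullah, ``Faster rates of convergence to stationary points in differentially private optimization,'' in \emph{Proc. ICML}, 2023.
\bibitem{giles} M. B. Giles, ``Multilevel Monte Carlo path simulation,'' \emph{Oper. Res.}, vol. 56, 2008.
\bibitem{lilin} H. Li and Z. Lin, ``Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity,'' \emph{J. Mach. Learn. Res.}, vol. 24, 2023.
\bibitem{marumo} N. Marumo and A. Takeda, ``Universal heavy-ball method for nonconvex optimization under H\"older continuous Hessians,'' \emph{Math. Program.}, 2024.
\bibitem{carmon1} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol. 184, 2020.
\bibitem{carmon2} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points II: First-order methods,'' \emph{Math. Program.}, vol. 185, 2021.
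\end{thebibliography}
\end{document}
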